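# ASYMPTOTIC OPTIMALITY IN CLUSTER ANALYSIS WITH DISCONTINUOUS CLASS DENSITIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Self-training classification is studied for an identifiable mixture of $L\ge2$ classes whose densities are piecewise continuously differentiable and may jump across surfaces that depend on the unknown parameters. Under non-degeneracy and tail conditions, the locally minimax excess over the Bayes error, among all decision rules, is shown to be $(\alpha+\beta)n^{-1}+o(n^{-1})$, and a rule attaining it is given. Here $\alpha$ is the surface integral known from the regular case, and $\beta$ is caused by the jumps. The maximum likelihood 'plug-in' rule is expanded to the same order when the limit likelihood has a unique maximum. It is then strictly suboptimal whenever a moving jump of the mixture density forms part of the Bayes boundary. If each piece of the jump surface is moved by one parameter, $\beta$ is found in closed form. In an example, all 'plug-in' rules whose estimators converge at the maximum likelihood rates lose a factor that can be arbitrarily large.

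KEY WORDS: cluster analysis; discontinuous densities; classification error probability; asymptotic expansions; local minimax bound; Poisson process

## 1. INTRODUCTION: MATHEMATICAL MODEL WITH MOVING JUMPS

A rule trained on an unclassified sample errs more often than the Bayes rule, and the size of this excess determines how many observations cluster analysis requires. For two classes with regular densities, Kharin and Zhuk [1] obtained the error probability $r_0+\alpha n^{-1}+O(n^{-3/2})$ for the maximum likelihood (ML) 'plug-in' rule, where $\alpha$ is an integral over the discriminant surface. Such coefficients were found for Gaussian classes by Efron [2] and O'Neill [3], and recently for partly labelled Weibull mixtures by Wu, Wang and McLachlan [4]. For classified samples, Kharin [5] proved that ML gives the best coefficient among minimum contrast estimators. All these results need smooth dependence on the parameter. Nonparametric results such as [6, 7] give rates without exact constants.

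Regularity fails for uniform, truncated and shifted exponential classes with unknown supports. For *estimation* in such families it is known that jumps are located at rate $n^{-1}$, that the limit likelihood is of Poisson type, and that Bayes estimators are efficient while ML in general is not [8–11]. We use these ideas, in particular the method of Ibragimov and Has'minskii [9]. They do not settle the classification problem, because a decision rule chooses a whole partition, which need not correspond to any parameter value.

Under conditions (C₁)–(C₅) below, this paper extends the main theorem of [1] in three ways.

* Theorem 1 gives the $n^{-1}$ term of the ML rule for any number of classes and for densities with moving jumps, provided that the limit likelihood has a unique maximum. This proviso is void in the regular case.
* Theorem 2 gives the locally minimax $n^{-1}$ term among all rules, and a rule attaining it.
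* Theorem 3 evaluates the optimal constant when each piece of the jump surface is moved by one parameter. A related estimation constant was computed for the Brownian limit by Rubin and Song [12] and simulated for the Poisson limit by Dachian [13]. We know of no earlier formula like ours for the Poisson limit.

We assume one piecewise derivative in the parameter where [1] assumes three, and our remainder is only $o(n^{-1})$. We also impose explicit general position and tail conditions where [1] asks for finiteness of $\alpha$.

The model is as follows. Independent observations $X=(x_1,\dots,x_n)$ in $R^N$ come from classes $i\in S=\{1,\dots,L\}$, with prior probabilities $\pi_i$ and densities $q_i$. Their class indices are not observed. Put
$$f_i(x;\eta)=\pi_iq_i(x),\qquad f=\sum_{i\in S}f_i .$$
The vector $\eta=(\vartheta,\tau)\in R^m\times R^k$ collects all unknown parameters. The part $\tau$ moves the jumps, and the part $\vartheta$ does not. Either part may be absent. The prior probabilities may be known (case A) or included in $\vartheta$ (case B). The parameter ranges over a compact convex set $H$, and $\eta^o$ is a fixed interior point of $H$.

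## 2. DECISION RULES AND MEASURES OF OPTIMALITY

A decision rule (DR) $d(x,X)\in S$ classifies a new observation $x$. For known $\eta$, the Bayes rule maximizes $f_i(x;\eta)$ and has error probability $r_0(\eta)=1-\int\max_if_i\,dx$. A fixed classifier $d(\cdot)$ exceeds this value by
$$\ell(d;\eta)=\int g_{d(x)}(x;\eta)\,dx,\qquad g_i=\max_jf_j-f_i .$$

The 'plug-in' DR (PDR) with estimator $\tilde\eta$ maximizes $f_i(x;\tilde\eta)$. Ties go to the least index, with one exception. A point at distance $\delta>0$ from the set $\{f(\cdot;\tilde\eta)>0\}$ receives the class of a point of that set lying within $2\delta$, selected in a fixed measurable way.

The likelihood need not attain its supremum. An ML estimator $\hat\eta$ therefore means any estimator whose likelihood is at least $1-1/n$ times the supremum over $H$. Its PDR is denoted by $\hat d$. We also use the predictive rule, in the sense of Geisser [14]:
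$$d^*(x,X)=\arg\max_{i\in S}\int_Hf_i(x;\eta)\prod_{j=1}^nf(x_j;\eta)\,d\eta. \tag{1}$$

For $z=(h,u)\in R^m\times R^k$ put $\varrho(z)=|h|^2+|u|$. Fix any $\varepsilon_n\to0$ with $n\varepsilon_n\to\infty$, and let $V_n=\{\eta:\varrho(\eta-\eta^o)\le\varepsilon_n\}$. Rules are compared by three measures:

(a) the classification error probability (CEP)
$$r_n(d;\eta)=r_0(\eta)+E_\eta\,\ell(d(\cdot,X);\eta);$$

(b) the local coefficient of a sequence of rules,
$$\mathcal R(d)=\liminf_{n\to\infty}\ n\sup_{\eta\in V_n}\{r_n(d;\eta)-r_0(\eta)\};$$

(c) the $\delta$-admissible sample size $n^*(\delta)$, the least $n$ from which $r_n\le(1+\delta)r_0$ always holds at $\eta^o$.

We call a rule *optimal* if it minimizes $\mathcal R$ among all DRs. This is stronger than the requirement $r_n\to r_0$ used in [1]. An estimator *has the ML rates* if $n\varrho(\tilde\eta-\eta_n)$ is bounded in probability under every sequence of true values $\eta_n\in V_n$.

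## 3. EXPANSION FOR THE 'PLUG-IN' RULE BASED ON *ML*-ESTIMATES

We impose the following conditions. Surface measure is denoted by $\mathcal S$.

**(C₁)** There are continuously differentiable functions $b_l(x;\tau)$, $1\le l\le l_0$, and $\varphi_i^e(x;\eta)$, $e\in\{0,1\}^{l_0}$, such that
$$f_i(x;\eta)=\varphi_i^{e(x;\tau)}(x;\eta),\qquad e(x;\tau)=(\mathbf 1\{b_l(x;\tau)>0\})_{l\le l_0},$$
and $\nabla_xb_l\ne0$ wherever $b_l=0$. For each $e$, either $\varphi^e=\sum_i\varphi_i^e$ is everywhere positive or all its terms vanish identically. Some integrable, locally bounded function $\bar f(x)$ bounds $\varphi^e+|\nabla_\eta\sqrt{\varphi^e}|^2$ for all $\eta\in H$ and all patterns $e$ that occur at $x$ for some parameter in $H$.

**(C₂)** Distinct points of $H$ give distinct mixture distributions. In particular, the choice of $H$ fixes the numbering of the classes.

**(C₃)** At $\eta^o$, let $\Sigma_l=\{b_l=0\}$ and, for $i<j$,
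$$\Gamma_{ij}^e=\{x:\ (2e_l-1)b_l\ge0\text{ for all }l,\quad \varphi_i^e=\varphi_j^e=\max_r\varphi_r^e>0\}.$$
The function $G=\varphi_i^e-\varphi_j^e$ has $\nabla_xG\ne0$ on $\Gamma_{ij}^e$. Any two of the sets $\Sigma_l$, $\Gamma^e_{ij}$ meet in an $\mathcal S$-null set.

Let $\Sigma$ and $\Gamma$ be the unions of these two families. For $y\in\Sigma_l$, with everything evaluated at $\eta^o$, put
$$a(y)=-\nabla_\tau b_l,\qquad d\sigma=|\nabla_xb_l|^{-1}d\mathcal S .$$
Let $f^\pm(y)$, $f_i^\pm(y)$ and $g_i^\pm(y)$ be the limits from the side $\pm b_l>0$.

**(C₄)** At $\eta^o$, the matrix $J=\int_{f>0}\nabla_\vartheta f(\nabla_\vartheta f)^Tf^{-1}dx$ is positive definite, and
$$\int_\Sigma|a^Tu|\,(\sqrt{f^+}-\sqrt{f^-})^2d\sigma>0\qquad(u\ne0).$$

**(C₅)** Let $D(\tau,\delta)$ be the set of $x$ with $e(x;\tau')\ne e(x;\tau)$ for some admissible $\tau'$, $|\tau'-\tau|\le\delta$. Put
$$\Delta=\max_i|f_i(x;\eta')-f_i(x;\eta)|,\qquad \Lambda(x;\eta,\eta')=\Delta\,\mathbf 1\{0<g_i(x;\eta)\le4\Delta\text{ for some }i\}.$$
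Then both of the following quantities tend to zero as $R\to\infty$:
$$\sup_{\tau,\delta}\frac1\delta\int_{D(\tau,\delta)\cap\{|x|>R\}}\bar f\,dx,\qquad \limsup_{\eta,\eta'\to\eta^o}\frac1{\varrho(\eta'-\eta)}\int_{|x|>R}\Lambda\,dx .$$

Note that (C₅) is automatic when all supports lie in one bounded set. It also holds in the two-class Fisher model of [1]. There $\Delta\le|\eta'-\eta|e^{C(1+|x|)}f$, while $|f_1-f_2|/f$ is at least a constant times the distance from the discriminant hyperplane, truncated at 1.

The smooth part of the Bayes boundary gives the constant
$$\alpha=\tfrac12\operatorname{tr}(J^{-1}W),\qquad W=\int_\Gamma\nabla_\vartheta G(\nabla_\vartheta G)^T|\nabla_xG|^{-1}d\mathcal S. \tag{2}$$

To describe the jumps, let $\nu_u(y,t)$ equal $f^+(y)$ if $t>a(y)^Tu$, and $f^-(y)$ otherwise. Let $\mathcal N$ be a Poisson process on $\Sigma\times R$ with intensity $\nu_0\,d\sigma\,dt$, and put
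$$Z(u)=e^{\mu^Tu}\prod_{(y,t)\in\mathcal N}\frac{\nu_u(y,t)}{\nu_0(y,t)},\qquad \mu=\int_\Sigma(f^+-f^-)a\,d\sigma. \tag{3}$$
We show below that $\int|a|(f^++f^-)d\sigma<\infty$. Thus only finitely many of the hyperplanes $\{u:a(y)^Tu=t\}$, $(y,t)\in\mathcal N$, meet a bounded set. Let $\bar Z(u)$ be the upper limit of $Z(u')$ as $u'\to u$ off these hyperplanes. For the ML rule we need one more condition:

**(U)** Almost surely, $\bar Z$ has a unique maximum point $\hat u$.

This is void for $k=0$, and Section 5 gives a sufficient condition. Finally, put
$$\gamma^\pm(y)=\min\{g_i^\pm:g_i^\mp=0\},\qquad \lambda(u)=\int_\Sigma\{\gamma^+(a^Tu)_++\gamma^-(-a^Tu)_+\}\,d\sigma. \tag{4}$$

**Theorem 1**

*Under (C₁)–(C₅), every ML estimator has the ML rates and $r_n(\hat d;\eta)-r_0(\eta)=O(n^{-1})$ on $V_n$. If (U) also holds, then uniformly in $\eta\in V_n$*
$$r_n(\hat d;\eta)=r_0(\eta)+(\alpha+\beta_{ML})n^{-1}+o(n^{-1}),\qquad\beta_{ML}=E\lambda(\hat u)<\infty. \tag{5}$$

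The proof rests on two lemmas, stated so that they also serve Section 4. Throughout, $\eta_n=(\vartheta_n,\tau_n)\to\eta^o$ is an arbitrary sequence and $\eta_n(z)=\eta_n+(h/\sqrt n,\,u/n)$.

We repeatedly integrate over thin layers. Let $\chi$ be continuous with compact support, let $b_n\to b$ in $C^1$ near that support, and let $\nabla b\ne0$ at the zeros of $b$ there. Let $\delta_n\to0$ and $|w_n|\le C/(1+b_n^2/\delta_n^2)$. Suppose that, for almost all $(y,t)$ with $b(y)=0$, we have $w_n(y_n)\to w(y,t)$ whenever $y_n\to y$ and $b_n(y_n)=\delta_nt$. Taking $b_n$ as a local coordinate and using dominated convergence gives
$$\frac1{\delta_n}\int\chi w_n\,dx\to\int_{b=0}\chi(y)\int w(y,t)\,dt\,\frac{d\mathcal S}{|\nabla b|}. \tag{6}$$
Approximating the indicator of a compact set $A$ from above, we get
$$\limsup\frac1{\delta_n}\operatorname{vol}\{x\in A:|b_n|\le\delta_n\}\le2\int_{A\cap\{b=0\}}\frac{d\mathcal S}{|\nabla b|}. \tag{7}$$
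Within a ball, $D(\tau,\delta)\subset\bigcup_l\{|b_l(\cdot;\tau)|\le C\delta\}$. Hence (7), compactness of $H$ and (C₅) yield
$$\int_{D(\tau,\delta)}\bar f\,dx\le C\delta\qquad\text{for all }\tau,\delta. \tag{8}$$
Together with (6), this proves $\int|a|(f^++f^-)d\sigma<\infty$.

By (7), (C₃) and (C₅), the parts of $D(\tau_n,M/n)$ near intersections of the surfaces, or far from the origin, have $\bar f$-mass at most an arbitrarily small multiple of $1/n$. For integrands bounded by $C\bar f$, we may therefore apply (6) to this whole layer.

Define the concave, piecewise linear function
$$\psi_y(p)=\min_{i\in S}\{pg_i^+(y)+(1-p)g_i^-(y)\},\qquad0\le p\le1, \tag{9}$$
and let $i(y,p)$ be its least minimizing index. For a probability measure $Q$ of $u$, or of $z=(h,u)$, write
$$F_y(t)=Q\{a(y)^Tu<t\},\qquad\mathcal L(Q)=\int_\Sigma\int g^{\operatorname{sign}t}_{i(y,F_y(t))}(y)\,dt\,d\sigma .$$

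**Lemma 1**

*Assume (C₁)–(C₅). Let $Q_n$ be probability measures on $\{z:\eta_n(z)\in H\}$, and let $d_n(x)$ maximize $\int f_i(x;\eta_n(z))Q_n(dz)$. For large $n$,*
$$n\ell(d_n;\eta_n)\le C\int\varrho\,dQ_n. \tag{10}$$
*Suppose also that $Q_n\to Q$ weakly and $\sup_n\int\varrho^2dQ_n<\infty$. Put $\bar h=\int h\,dQ$.*

*(a) If the $Q_n$ are point masses tending to $(h,u)$ and the $d_n$ are the corresponding PDRs, then $n\ell(d_n;\eta_n)\to\frac12h^TWh+\lambda(u)$.*

*(b) If $u$ has a density under $Q$ whose set of positivity is a convex neighbourhood of $0$, then $n\ell(d_n;\eta_n)\to\frac12\bar h^TW\bar h+\mathcal L(Q)$.*

*Proof.* If $d_n(x)=i$, then $g_i\le2\int\Delta\,dQ_n$. The part of the integral where $4\Delta<g_i$ contributes at most $g_i/2$ to the right side. Hence
$$g_{d_n(x)}(x;\eta_n)\le4\int\Lambda(x;\eta_n,\eta_n(z))\,Q_n(dz). \tag{11}$$

Let $A$ be a compact subset of $\{|x|\le R\}$, and let $x\in A$ with $\Lambda(x;\eta,\eta')>0$. There are two possibilities.

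* If $e(x;\tau)\ne e(x;\tau')$, then $\Lambda\le C$ and $|b_l(x;\tau)|\le C|\tau'-\tau|$ for some $l$.
* If both patterns equal $e$, then $\Lambda\le C|\eta'-\eta|$, and the best class is within $C|\eta'-\eta|$ of another class. By compactness, as $\eta,\eta'\to\eta^o$, such points lie in any given neighbourhood of $A\cap\Gamma^e_{ij}$, where $i,j$ are these two classes.

Applying (7) to $b_l$ and to $G$, we obtain
$$\limsup_{\eta,\eta'\to\eta^o}\frac1{\varrho(\eta'-\eta)}\int_A\Lambda\,dx\le C_R\,\mathcal S(A\cap(\Sigma\cup\Gamma)). \tag{12}$$
Also $\int\Lambda\,dx\le2$ always. With (C₅), this gives $\int\Lambda\,dx\le C\varrho(\eta'-\eta)$ for $\eta$ near $\eta^o$ and all $\eta'\in H$. Now (10) follows from (11).

Under the moment assumption, parameters outside any fixed neighbourhood of $\eta^o$ have $Q_n$-mass $O(n^{-2})$. By (11), (12) and (C₅), we may discard first the set $\{|x|>R\}$ and then a neighbourhood of the intersections in (C₃), at an arbitrarily small cost in the limit of $n\ell$. Cover the remaining compact set by small patches, each meeting at most one of the surfaces, and take a partition of unity. By (12), patches meeting no surface contribute nothing.

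*A patch on $\Gamma^e_{ij}$.* For large $n$ only the classes $i$ and $j$ compete. Uniformly on the patch,
$$\sqrt n\int(f_i-f_j)(x;\eta_n(z))\,Q_n(dz)=t+v(x)+o(1),$$
where $t=\sqrt n\,G(x;\eta_n)$ and $v=\bar h^T\nabla_\vartheta G$. Apply (6) with $\delta_n=n^{-1/2}$ and $w_n=\sqrt n\,g_{d_n}$. The limit is $w=|t|\mathbf 1\{t(t+v)<0\}$, and $\int w\,dt=v^2/2$. These patches give $\frac12\bar h^TW\bar h$.

*A patch on $\Sigma_l$.* Put $t=nb_l(x;\tau_n)$. On each side, either all densities vanish or one class leads by a fixed margin. Thus $\Lambda=0$ unless $\varrho(z)\ge c|t|$, and (11) gives $g_{d_n}\le C/(1+t^2)$.

Let $x\to y$ with $t\neq0$ a fixed continuity point of $F_y$. The averaged densities tend to $pf_i^++(1-p)f_i^-$, where $p=F_y(t)$. So $d_n(x)$ is eventually a minimizer in (9).

In case (a), the limiting loss is $\gamma^+$ for $0<t<a^Tu$, is $\gamma^-$ for $a^Tu<t<0$, and is zero otherwise. If the mixture vanishes on one side, then $\gamma^\pm=0$, and the convention of Section 2 does give zero loss.

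In case (b), $p=1$ forces $t>0$ and $p=0$ forces $t<0$, so in these cases every minimizer has zero loss. If $0<p<1$ is not a corner of $\psi_y$, all minimizers have the same pair $(g_i^+,g_i^-)$. Corners occur for only finitely many $t$, because $F_y$ increases strictly while $0<F_y<1$. So the loss converges almost everywhere to the integrand of $\mathcal L(Q)$.

Apply (6) with $\delta_n=1/n$, sum over the patches, and let the discarded set shrink. The limits are finite by (10). □

Now draw the sample at $\eta_n$. Put
$$Z_n(z)=\prod_j\frac{f(x_j;\eta_n(z))}{f(x_j;\eta_n)},\qquad\hat\eta=\eta_n(\hat z_n).$$
Let $H_n\subset H$ be compact sets such that $\{z:\eta_n(z)\in H_n\}$ eventually contains every bounded set. Let $\Pi_n$ be the probability measure on this set of $z$ with density proportional to $Z_n$. Let $\xi\sim N(0,J)$ be independent of $\mathcal N$.

**Lemma 2**

*Assume (C₁)–(C₅). Almost surely $\bar Z$ decays exponentially, so $\Pi(du)=Z(u)du/\int Z$ is defined. For large $n$ and all $M$,*
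$$P\{\varrho(\hat z_n)\ge M\}+E\,\Pi_n\{\varrho\ge M\}\le Ce^{-cM}. \tag{13}$$
*In distribution, $\Pi_n\to N(J^{-1}\xi,J^{-1})\otimes\Pi$. Under (U), also $\hat z_n\to(J^{-1}\xi,\hat u)$.*

*Proof. Step 1: the smooth factor.* Fix $M$ and consider $\varrho(z)\le M$. Freeze the pattern by setting $\tilde f(x;z)=\varphi^{e(x;\tau_n)}(x;\eta_n(z))$. Then
$$Z_n=Z_n'Z_n'',\qquad Z_n'=\prod_j\frac{\tilde f(x_j;z)}{\tilde f(x_j;0)},\qquad Z_n''=\prod_j\frac{f(x_j;\eta_n(z))}{\tilde f(x_j;z)} .$$
Let $v_n=\nabla_\vartheta\ln f(x;\eta_n)$ and $\zeta=\{\tilde f(x;z)/\tilde f(x;0)\}^{1/2}-1$. By (C₁) and dominated convergence, $Ev_n=0$, $Ev_nv_n^T\to J$, and $|v_n|^2$ is uniformly integrable. For the same reason, $\sqrt n\,\zeta-\frac12h^Tv_n$, which vanishes at $z=0$, has a Lipschitz constant in $z$ that tends to zero in mean square.

For a class of functions vanishing at $z=0$ and Lipschitz in a bounded Euclidean parameter $z$, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the Lipschitz constant [15, Example 19.7 and Corollary 19.35]. Put $\xi_n=n^{-1/2}\sum_jv_n(x_j)$. Uniformly in $z$, we obtain
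$$2\sum_j(\zeta(x_j)-E\zeta)=h^T\xi_n+o_P(1),\qquad\sum_j\zeta(x_j)^2=\tfrac14h^TJh+o_P(1),$$
and $\max_j|\zeta(x_j)|=o_P(1)$. By (6), again uniformly,
$$2nE\zeta+nE\zeta^2=n\int\{\tilde f(x;z)-f(x;\eta_n(z))\}dx\to\iint(\nu_0-\nu_u)\,dt\,d\sigma=\mu^Tu .$$
Expanding $2\ln(1+\zeta)$ therefore gives
$$\ln Z_n'=h^T\xi_n-\tfrac12h^TJh+\mu^Tu+o_P(1)\quad\text{uniformly on }\{\varrho\le M\}. \tag{14}$$

*Step 2: the jump factor.* Let $\mathcal N_n$ consist of the points $(l,x_j,nb_l(x_j;\tau_n))$. For a continuous $w\ge0$ with compact support, put $w_n(x)=\sum_lw(l,x,nb_l(x;\tau_n))$. By (6) and (7),
$$nE(1-e^{-w_n})\to\iint(1-e^{-w})\nu_0\,dt\,d\sigma .$$
For fixed $\theta\in R^m$, we also have $nE(e^{\mathrm i\theta^Tv_n/\sqrt n}-1)\to-\frac12\theta^TJ\theta$. The expectation of the product of these two brackets, multiplied by $n$, is at most
$$|\theta|\,(E|v_n|^2\mathbf 1\{w_n>0\})^{1/2}\,(nP\{w_n>0\})^{1/2}\to0$$
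in modulus. Taking $n$th powers in the joint Fourier–Laplace transform shows that $(\xi_n,\mathcal N_n)\to(\xi,\mathcal N)$ in distribution.

By (C₅), the factors with $|x_j|>R$ in $Z_n''$, and those with $|y|>R$ in (3), all equal 1 with probability tending to one as $R\to\infty$. Omit them. By Skorokhod's representation and passage to subsequences, assume that the preceding convergence and (14) hold almost surely. Finitely many factors remain, and for each of them $nb_l(x_j;\tau_n+u/n)\to t-a(y)^Tu$ uniformly. Thus $Z_n$ stays bounded and converges, locally uniformly off finitely many hyperplanes, to
$$Z^*(z)=\exp(h^T\xi-\tfrac12h^TJh)\,Z(u).$$

Given the points $y$, the offsets $t$ have a joint density. Hence, almost surely, hyperplanes passing through a common point have linearly independent normals, and every choice of their sides occurs arbitrarily near that point. Consequently
$$\limsup Z_n(z_n)\le\exp(h^T\xi-\tfrac12h^TJh)\,\bar Z(u)\quad\text{whenever }z_n\to z. \tag{15}$$

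*Step 3: tails.* Let $\mathsf h(\eta,\eta')=\|\sqrt{f(\cdot;\eta)}-\sqrt{f(\cdot;\eta')}\|_2$. By (C₁) and (8),
$$\int\sup_{\varrho(\eta'-\eta)\le\delta}\big(\sqrt{f(x;\eta')}-\sqrt{f(x;\eta)}\big)^2dx\le C\delta. \tag{16}$$

Conversely, $\mathsf h^2(\eta,\eta')\ge c\varrho(\eta'-\eta)$ for $\eta$ near $\eta^o$ and all $\eta'\in H$. Otherwise the ratio tends to zero along a sequence of pairs with $\eta\to\eta^o$. By (C₂) and (16), also $\eta'\to\eta^o$. Rescale with the real number $n=1/\varrho(\eta'-\eta)$, and pass to a subsequence on which the rescaled difference tends to some $(h,u)\ne0$. Use dominated convergence off the layer and (6) on it. The ratio tends to
$$\tfrac14h^TJh+\int_\Sigma|a^Tu|(\sqrt{f^+}-\sqrt{f^-})^2d\sigma,$$
which is positive by (C₄). This is a contradiction.

We use Theorem 1 of Wong and Shen [16]. There are absolute constants $c_1,\dots,c_4>0$ with the following property. Suppose that the Hellinger bracketing entropy $\mathcal H$ of a class of densities satisfies
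$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H^{1/2}(v/c_3)\,dv\le c_4\sqrt n\,\epsilon^2 .$$
Then, with probability at least $1-4e^{-c_2n\epsilon^2}$, all its members at Hellinger distance at least $\epsilon$ from the true density have likelihood ratio at most $e^{-c_1n\epsilon^2}$.

Apply this to the shell $M\le\varrho(z)\le2M$ with $\epsilon^2=cM/n$. By (16), $\mathcal H(v)\le C\ln(2+\epsilon/v)$. The integral is therefore at most $C\epsilon$, and the hypothesis holds for all $M$ above a constant. Summing over dyadic shells gives
$$P\Big\{\sup_{\varrho(z)\ge M}e^{c\varrho(z)}Z_n(z)>1\Big\}\le Ce^{-cM}. \tag{17}$$
Since $Z_n(\hat z_n)\ge1/2$, this bounds the first term of (13).

For the second term, (16) gives $E|Z_n(z)-1|\le C\varrho(z)^{1/2}$. Integrate over $\{\varrho\le\delta\}$, $\delta\le1$, and use Markov's inequality. The normalizing integral of $\Pi_n$ is at least $c\delta^{m/2+k}$ outside an event of probability $C\sqrt\delta$. Choosing $\delta=e^{-c'M}$ with small $c'$, and using (17), completes (13).

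By Step 2, $Z^*$ inherits (17) off the hyperplanes, so $\bar Z$ decays exponentially. Step 2 also gives $L_1$ convergence on bounded sets, which with (13) proves the convergence of $\Pi_n$. Finally, by (15) and the convergence off the hyperplanes, any limit point of $\hat z_n$ in $\{\varrho<M\}$ maximizes the right side of (15) on that set. Let $M\to\infty$ and use (13) and (U). □

*Proof of Theorem 1.* The first assertions follow from (10) and (13). These bounds also make $n\ell(\hat d;\eta_n)$ uniformly integrable. Under (U), Lemmas 1(a) and 2 show that it converges in distribution to $\frac12\xi^TJ^{-1}WJ^{-1}\xi+\lambda(\hat u)$, whose mean is $\alpha+\beta_{ML}$. Uniformity holds because $\eta_n\in V_n$ is arbitrary. □

Note that for $k=0$, $L=2$ and known prior probabilities, (2) is the coefficient in Theorem 1 of [1]. Including $\pi_1$ in $\vartheta$ covers the setting of their Theorem 2. Jumps contribute at the same order because their error of location is of order $n^{-1}$, while the loss $\lambda$ is homogeneous of degree one.

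## 4. OPTIMALITY OF THE RULE BASED ON THE INTEGRATED LIKELIHOOD

From now on $F_y(t)=\Pi\{a(y)^Tu<t\}$. Define
$$\beta=E\int_\Sigma\int\psi_y(F_y(t))\,dt\,d\sigma,\qquad\beta_P=E\inf_v\int\lambda(v-u)\,\Pi(du). \tag{18}$$

**Theorem 2**

*Let (C₁)–(C₅) hold.*

*(a) Uniformly in $\eta\in V_n$, the rule (1) satisfies*
$$r_n(d^*;\eta)=r_0(\eta)+(\alpha+\beta)n^{-1}+o(n^{-1}). \tag{19}$$

*(b) Every sequence of DRs has $\mathcal R(d)\ge\alpha+\beta$. Thus $d^*$ is optimal.*

*(c) Every PDR whose estimator has the ML rates has $\mathcal R(d)\ge\alpha+\beta_P$. Moreover $\beta\le\beta_P$, and $\beta_P\le\beta_{ML}$ under (U).*

*The bounds (b) and (c) remain true if the supremum over $V_n$ is replaced by the average.*

*Proof.* We begin with the invariance identity that underlies Pitman estimators; compare [17]. Let $P_v$ be the Poisson law with intensity $\nu_v$, and let $Z_v(u)=e^{\mu^T(u-v)}\prod\nu_u/\nu_v$. The shift $t\mapsto t-a(y)^Tv$ shows that, under $P_v$, the process $Z_v(v+\cdot)$ has the law of $Z$. The restriction of $P_0$ to $\{Z(v)>0\}$ has density $Z_v(0)$ with respect to $P_v$, and on this event $Z_v$ is proportional to $Z$.

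Let $\Phi\ge0$ be a functional that is unchanged when its argument is multiplied by a positive constant. It follows that
$$E\{\Phi(Z(v+\cdot));\,Z(v)>0\}=E\{\Phi(Z)Z(-v)\}.$$
Integration over $v$ gives
$$E\int_{Z(v)>0}\Phi(Z(v+\cdot))\,dv=E\Big\{\Phi(Z)\int Z\Big\}. \tag{20}$$
Applying this to $\Phi(Z)Z(0)/\int Z$, we obtain
$$E\int\Phi(Z(v+\cdot))\,\Pi(dv)=E\Phi(Z). \tag{21}$$
Take $\Phi(Z)=\mathcal L(\Pi)$. A change of the variable $t$ gives
$$\Phi(Z(v+\cdot))=\iint g_{i(y,F_y(t))}^{\operatorname{sign}(t-a^Tv)}\,dt\,d\sigma .$$
The $\Pi$-average of the integrand is $\psi_y(F_y(t))$. Hence $E\mathcal L(\Pi)=\beta$.

(a) Let $d_n^*$ be the rule (1) with $H_n$ in place of $H$. It is the rule of Lemma 1 with $Q_n=\Pi_n$. By (13), $\int\varrho^2d\Pi_n$ has bounded mean. Along subsequences we may therefore assume that both this integral and $\Pi_n$ converge almost surely.

The set $\{Z>0\}$ is a locally finite intersection of half-spaces with the origin in their interiors, so Lemma 1(b) applies. By (10) and (13), the losses $n\ell$ are uniformly integrable. Thus
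$$n\{r_n(d_n^*;\eta_n)-r_0(\eta_n)\}\to\alpha+\beta. \tag{22}$$
Taking $H_n=H$ and arbitrary $\eta_n\in V_n$ proves (19).

(b) Take $H_n=V_n$. Then $d_n^*$ minimizes the average CEP over $V_n$ among all DRs. A uniform point of $V_n$ can be written as $\eta_n=\eta^o+(\sqrt{\varepsilon_n}\,h_0,\varepsilon_nu_0)$, with $(h_0,u_0)$ uniform on $\{\varrho<1\}$. Since $n\varepsilon_n\to\infty$, the requirement on $H_n$ holds for each fixed $(h_0,u_0)$. Now (22) and Fatou's lemma give the bound.

(c) Draw $\eta_n$ as in (b), and write $\tilde\eta=\eta_n(\tilde z_n)$. By conditioning on the sample, $n$ times the average excess error of the PDR $\tilde d$ equals
$$E\int n\ell(\tilde d;\eta_n(z))\,\Pi_n(dz).$$
The pairs $(\Pi_n,\tilde z_n)$ are tight. Along a subsequence attaining the lower limit, we may assume that they converge almost surely, with $\tilde z_n\to(\tilde h,\tilde u)$.

Apply Lemma 1(a) at the base points $\eta_n(z_n)$, for any convergent sequence $z_n$. It shows that the integrand converges locally uniformly to
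$$\tfrac12(\tilde h-h)^TW(\tilde h-h)+\lambda(\tilde u-u).$$
The limit law of $h$ has covariance $J^{-1}$, so the first term has integral at least $\alpha$. Fatou's lemma gives the bound $\alpha+\beta_P$.

Finally, (4) gives
$$\int\lambda(v-u)\Pi(du)=\int_\Sigma\Big\{\int_{t<a^Tv}\gamma^+F_y\,dt+\int_{t>a^Tv}\gamma^-(1-F_y)\,dt\Big\}d\sigma. \tag{23}$$
Since $\psi_y(p)\le\min\{\gamma^+p,\gamma^-(1-p)\}$, we have $\beta\le\beta_P$. By (21) with $\Phi=\lambda(\hat u)$,
$$\beta_{ML}=E\int\lambda(\hat u-u)\,\Pi(du)\ge\beta_P.\qquad\square \tag{24}$$

Both numbers $\gamma^\pm(y)$ vanish if some class is best on both sides of $y$. Otherwise both are positive. Hence $\Sigma^*=\{y:a(y)\ne0,\ \gamma^+(y)>0\}$ is the part of the Bayes boundary formed by moving jumps.

**Corollary**

*Assume (C₁)–(C₅) and (U). If $\sigma(\Sigma^*)=0$, the ML rule is optimal. If $\Sigma'=\Sigma^*\cap\{f^+\ne f^-\}$ has positive measure, then $\beta_{ML}>\beta$ and the ML rule is not optimal.*

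*Proof.* In the first case $\lambda=0$, so $\beta_{ML}=\beta=0$.

In the second case, suppose that $\beta_{ML}=\beta$. Interchanging the two sides at a point, together with $(a,t)\mapsto(-a,-t)$, changes none of the constants. We may thus assume that $f^+>f^-$ on $\Sigma'$.

By (24), the integrands in (23) with $v=\hat u$ equal $\psi_y(F_y(t))$ almost everywhere. Continuity of $F_y$ at $a^T\hat u$ then gives, for almost every $y\in\Sigma'$,
$$\Pi\{a^Tu<a^T\hat u\}=p:=\frac{\gamma^-}{\gamma^++\gamma^-}\in(0,1)\quad\text{almost surely}. \tag{25}$$
Fix such a $y$ for which $a=a(y)$ lies in the essential range of $a(\cdot)$ on $\Sigma'$.

By the Mecke equation [18, Theorem 4.1], an almost sure property of a Poisson process persists after one point is added, for intensity-almost every added point. Adding $(y',t)$ with $y'\in\Sigma'$ and $t>0$ multiplies $Z$ by a constant smaller than 1 on the half-space $B=\{u:a(y')^Tu\ge t\}$.

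Since $p<1$ and $Z>0$ near the origin, there is $t_0>\max(0,a^T\hat u)$ with $\Pi\{a^Tu\ge t_0\}>0$. For $(a(y'),t)$ near $(a,t_0)$, the added point leaves $\hat u$ unchanged. Comparing (25) before and after the addition gives
$$\Pi(B\cap\{a^Tu<a^T\hat u\})=p\,\Pi(B)$$
for almost all such points. As $(a(y'),t)\to(a,t_0)$, the left side tends to zero and the right side to a positive number. This is a contradiction. □

Note that if $r_0(\eta^o)>0$, then (19) gives $\delta n^*(\delta)\to(\alpha+\beta)/r_0(\eta^o)$ as $\delta\to0$. Also, any estimate of the class of a sample point $x_j$ is a DR trained on the other $n-1$ observations. By the averaged form of (b), $\alpha+\beta$ is therefore also the optimal coefficient for the expected proportion of misclassified sample points.

## 5. SEPARABLE MODEL AND ILLUSTRATION OF THE RESULTS

Call the model *separable* if $a(y)$ has at most one non-zero coordinate for almost every $y$. This includes every model with $k=1$, and classes supported on coordinate boxes with unknown faces. Name the sides so that $a_j(y)\ge0$ for all $j$. Then $Z(u)=\prod_jZ_j(u_j)$, with independent factors.

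Here (U) holds if all $\mu_j\ne0$. Indeed, the maximum of $\bar Z_j$ is then attained at a jump. Given the successive jump sizes, the spacings have a continuous law, so two jumps almost surely cannot give the same positive value.

Let $p_r\in(0,1)$ be the corners of $\psi_y$, and let $\kappa_r$ be the decrease of its slope at $p_r$. For $0<\operatorname{Re}s<1$, with $0^s=0$, put
$$T_y(s)=\sum_r\kappa_r\,p_r^s(1-p_r)^{1-s},\qquad c_j^\pm=\int_\Sigma a_j\gamma^\pm d\sigma,$$
$$K_j(s)=\int_\Sigma a_j\{sf^-+(1-s)f^+-(f^-)^s(f^+)^{1-s}\}\,d\sigma .$$
For two classes, $T_y(s)=(\gamma^-)^s(\gamma^+)^{1-s}$.

**Theorem 3**

*In a separable model satisfying (C₁)–(C₅), with $s=\frac12+\mathrm i\omega$,*
$$\beta=\frac12\sum_{j=1}^k\int_{-\infty}^\infty\frac{\int_\Sigma a_jT_y(s)\,d\sigma}{K_j(s)\cosh\pi\omega}\,d\omega,\qquad \beta_P=\frac12\sum_{j=1}^k\int_{-\infty}^\infty\frac{(c_j^-)^s(c_j^+)^{1-s}}{K_j(s)\cosh\pi\omega}\,d\omega. \tag{26}$$
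*Moreover, $\beta_P=\beta$ if and only if for each $j$ there is one number $p^{(j)}$ such that, for almost every $y$ with $a_j(y)>0$, the function $\psi_y$ has no corner other than $p^{(j)}$.*

*Proof.* Fix $j$ and omit it from the notation. Let $F$ be the distribution function of $\Pi$. The variables
$$I_+=\int_0^\infty Z(v)\,dv,\qquad I_-=\int_0^\infty Z(-v)\,dv$$
are independent, and $F(0)=I_-/(I_++I_-)$. By (21), $Ew(F(0))=E\int w(F)\,dF=\int_0^1w$ for every measurable $w\ge0$. So $F(0)$ is uniform on $(0,1)$, and for real $0<s<1$
$$EI_+^s\,EI_-^{-s}=\int_0^1\Big(\frac{1-p}p\Big)^sdp=\frac{\pi s}{\sin\pi s}. \tag{27}$$

Next we use the moment recursion for exponential functionals of Lévy processes (see [19]), whose short proof we repeat. The exponential formula for Poisson processes gives $EZ(-v)^{1-s}=e^{-vK(s)}$ for $v>0$. Also $\int_v^\infty Z(-v')dv'=Z(-v)I^{(v)}$, where $I^{(v)}$ is independent of $Z(-v)$ and distributed as $I_-$. Differentiating the $(1-s)$th power of this tail integral gives
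$$I_-^{1-s}=(1-s)\int_0^\infty Z(-v)^{1-s}(I^{(v)})^{-s}dv .$$
Hence $EI_-^{1-s}=(1-s)EI_-^{-s}/K(s)$. Combining this with (27),
$$E\,I_+^sI_-^{1-s}=\frac{\pi s(1-s)}{K(s)\sin\pi s}. \tag{28}$$
Both sides are analytic for $0<\operatorname{Re}s<1$, since $\operatorname{Re}K(s)\ge K(\operatorname{Re}s)>0$ by (C₄). So (28) holds throughout this strip.

For $A,B\ge0$ and $s=\frac12+\mathrm i\omega$, the Fourier transform of the Cauchy density gives
$$\min(A,B)=\frac1{2\pi}\int\frac{A^sB^{1-s}}{s(1-s)}\,d\omega .$$
The set $\{Z>0\}$ is an interval, outside which $F$ equals 0 or 1. Thus (20), Fubini's theorem and (28) yield
$$E\int\min\{A(1-F),BF\}\,dv=E\min(AI_+,BI_-)=\frac12\int\frac{A^sB^{1-s}}{K(s)\cosh\pi\omega}\,d\omega. \tag{29}$$

Since $\psi_y(0)=\psi_y(1)=0$, we have
$$\psi_y(p)=\sum_r\kappa_r\min\{p_r(1-p),(1-p_r)p\}.$$
As $F_y(t)=F(t/a(y))$, the present coordinate contributes $E\int\Psi(F)\,dv$ to $\beta$, where $\Psi=\int a\psi_y\,d\sigma$. Minimizing (23) shows that it contributes $E\int\Psi_P(F)\,dv$ to $\beta_P$, where $\Psi_P(p)=\min\{c^-(1-p),c^+p\}$. Now (29) gives (26).

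The functions $\Psi\le\Psi_P$ are continuous, and $F$ passes continuously through all of $(0,1)$. The two contributions are therefore equal exactly when $\Psi=\Psi_P$. The concave function $\Psi$ has end slopes $c^+$ and $-c^-$. So equality means that the measure $-\Psi''$, which is the $a\,d\sigma$-integral of the masses $\kappa_r$ placed at $p_r$, is carried by one point. □

*A uniform cluster in uniform noise.* Let class 1 be uniform on the cube $\tau+[0,1]^N$. Let class 2 be uniform on a fixed larger cube that contains all admissible positions of the first in its interior. Let $w>1$ be the ratio $f_1/f_2$ inside the small cube.

Conditions (C₁)–(C₅) hold in both cases A and B, with the face hyperplanes as the $\Sigma_l$. The set $\Gamma$ is empty, so $\alpha=0$. With
$$k_w(\omega)=w+2-2\sqrt{w+1}\,\cos(\omega\ln(w+1)),$$
formula (26) becomes
$$\beta=N\sqrt{w-1}\int_{-\infty}^\infty\frac{\cos(\omega\ln(w-1))}{k_w(\omega)\cosh\pi\omega}\,d\omega,\qquad\beta_P=\frac{Nw}2\int_{-\infty}^\infty\frac{d\omega}{k_w(\omega)\cosh\pi\omega}.$$
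Since $k_w>0$, every PDR whose estimator has the ML rates satisfies
$$\frac{\mathcal R(d)}{\mathcal R(d^*)}\ge\frac{\beta_P}{\beta}\ge\frac w{2\sqrt{w-1}} .$$
This includes every version of the ML rule. The bound exceeds 1 unless $w=2$, and it tends to infinity both as $w\downarrow1$ and as $w\to\infty$. The reason is that such a PDR can only translate the cube, whereas $d^*$ also shrinks or enlarges it by an amount of order $n^{-1}$.

*A Gaussian class and a shifted exponential class.* Let $N=1$, let $q_1$ be Gaussian with unknown mean and unit variance, and let $q_2(x)=e^{-(x-\tau)}\mathbf 1\{x>\tau\}$. Suppose that at $\eta^o$ the roots of $f_1=f_2$ are simple and that $w=\pi_2/f_1(\tau)>1$. For large $|x|$ one class dominates, so $\Lambda\le C\Delta^2/f$ there, which gives (C₅). The other conditions are immediate, and (U) holds because $\mu=\pi_2\ne0$.

The roots contribute to $\alpha$ through (2), and the threshold contributes
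$$\beta=\frac12\int_{-\infty}^\infty\frac{(w-1)^{1-s}}{1+(1-s)w-(1+w)^{1-s}}\,\frac{d\omega}{\cosh\pi\omega},\qquad s=\tfrac12+\mathrm i\omega .$$
Both expansions (5) and (19) hold. By the Corollary, the coefficient of the ML rule is strictly larger than $\alpha+\beta$.
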